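# Limits of Sublinear Algorithms for Power Means and Symmetric Norms in Euclidean Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The power mean of $n$ points in $\mathbb R^d$ minimizes the $L_z$ norm of its distances to the points. For fixed $z$, it can be approximated from a sample whose size is independent of $n$ and $d$. For $z=\infty$, every ratio below 2 requires $\Omega(n)$ queries. We determine the transition. For all $z\ge2$ and $0<\varepsilon<1$, the worst-case number of queries needed to come within a factor $1+\varepsilon$ of the optimal $L_z$ norm, with probability $2/3$, is
$$\left(\sqrt{2+2/\varepsilon}-1\right)^{2(z-1)}$$
up to a factor polynomial in $z$ alone. The lower bound uses three locations on a line, and the upper bound holds in every dimension.

We then replace $L_z$ by any norm that depends only on the empirical distribution of the distances. Constantly many queries suffice for every accuracy if and only if the norm has a version of Kalton's property (M). Among Orlicz norms of polynomial growth, only the power means qualify. Every other such norm needs $\Omega(n)$ queries in the plane, for some fixed accuracy and infinitely many $n$. So does the sum of the $L_1$ and $L_2$ norms. All results concern query complexity rather than running time.

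## 1 Introduction

A small random sample misses rare points. This rules out estimating the cost of a clustering, since one unseen point may account for nearly all of it. A good center can nevertheless often be found. We ask how many samples this takes, and for which objectives it is possible.

For a list $A$ of $n$ points in $\mathbb R^d$, with repetitions allowed, put
$$F_A(c)=\Big(\frac1n\sum_{p\in A}\|p-c\|^z\Big)^{1/z}.$$
A center $c$ is *$(1+\varepsilon)$-approximate* if $F_A(c)\le(1+\varepsilon)\min F_A$. A query reveals one point of the list. Let $Q(z,\varepsilon)$ be the least number of queries with which a randomized, possibly adaptive algorithm finds such a center with probability at least $2/3$, for all $n$, $d$ and $A$.

For constant $z$, Cohen-Addad, Saulpic and Schwiegelshohn (2021) placed $Q$ between $\Omega(\varepsilon^{1-z})$ and $\tilde O(\varepsilon^{-z-3})$. Woodruff and Yasuda (2024) reduced the upper bound to $O(\varepsilon^{1-z}\log\varepsilon^{-1})$ for constant $z>2$. One motivation of Cohen-Addad et al. was that large powers interpolate between the mean and the minimum enclosing ball. Bounds for constant $z$ do not describe this interpolation, which turns out to be governed by
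$$B(\varepsilon)=\left(\sqrt{2+2/\varepsilon}-1\right)^2 .$$
The constants in the next two theorems are absolute.

**Theorem 1.** *For all real $z\ge2$ and $0<\varepsilon<1$, we have $Q(z,\varepsilon)=\Omega(z^{-1}B(\varepsilon)^{z-1})$. This holds already for inputs on the line with at most three distinct points.*

**Theorem 2.** *For all real $z\ge2$ and $0<\varepsilon<1$, we have $Q(z,\varepsilon)=O(z^{25}B(\varepsilon)^{z-1})$, and uniform samples suffice.*

Thus, for fixed $b>1$, the best ratio attainable with $b^z$ queries tends to $1+2/((1+\sqrt b)^2-2)$ as $z\to\infty$. Earlier work measures accuracy on the sum of $z$-th powers. For a factor $e^\lambda$ on that sum, with $0<\lambda\le1$, substituting $\varepsilon=e^{\lambda/z}-1$ gives query complexity $(2z/\lambda)^{z-1}e^{-\sqrt{2\lambda z}}$, up to a polynomial in $z$.

Neither the usual hard instance nor the usual algorithm attains the base $B(\varepsilon)$. The two-point instance of Cohen-Addad et al. gives base $1/\varepsilon$. Returning the optimum of the sample fails at every base between 1 and $2/\varepsilon-1$ (Proposition 1). For $\varepsilon=0.1$, these two bases are 10 and 19, while $B(\varepsilon)\approx13.6$.

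Our second question is whether powers are special. View a vector in $\mathbb R^n$ as a step function on $(0,1]$ with $n$ steps of equal length. A *symmetric norm* is a norm $N$ on step functions with rational breakpoints such that $N(x)$ depends only on the distribution of $|x|$, and $N(\mathbf 1)=1$. It defines the objective $F_A(c)=N((\|p-c\|)_{p\in A})$ for all $n$ at once.

**Definition 1.** An *outlier sequence* is a sequence of step functions $h_k\ge0$, bounded in $N$, whose supports have measure tending to 0. The norm $N$ has *property (M)* if
$$N(u+h_k)-N(v+h_k)\to0$$
for every outlier sequence and all step functions $u,v\ge0$ with $N(u)=N(v)$.

**Theorem 3.** *For a symmetric norm $N$, the following are equivalent.*

1. *$N$ has property (M).*
2. *For every $\varepsilon>0$, a number of uniform samples depending only on $N$ and $\varepsilon$ yields a $(1+\varepsilon)$-approximate center with probability $2/3$, for all $n$ and $d$.*
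3. *For every $\varepsilon>0$, a number of adaptive queries independent of $n$ does so in the plane.*

The theorem is qualitative and gives no explicit sample size. Its criterion is easy to test in examples. For a convex $G:[0,\infty)\to[0,\infty)$ with $G(0)=0$ and $G(1)=1$, the *Orlicz norm* is $\inf\{\lambda>0:\int G(|x|/\lambda)\le1\}$. Call $G$ *rapid* if $G(at)/G(t)\to\infty$ as $t\to\infty$, for every $a>1$. A function of polynomial growth is not rapid.

**Corollary 1.** *An Orlicz norm satisfies the conditions of Theorem 3 if and only if $G(t)=t^z$ for some $z\ge1$, or $G$ is rapid. Otherwise there is an $\varepsilon>0$ such that, for infinitely many $n$, a $(1+\varepsilon)$-approximation in the plane needs at least $n/6$ queries.*

### 1.1 Techniques

An unseen fraction $\mu$ of the input can penalize a center $c$, relative to the optimum $o$, by about $\mu^{1/z}\|c-o\|$. The algorithm does not know the optimal cost, so any point $y$ might be the optimum, provided that this cost is at least roughly the sample cost $F_S(y)$. It therefore needs an approximate center of the sample that satisfies $\|c-y\|\le\beta F_S(y)$ for *every* $y$.

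We show that $\beta=\varepsilon B(\varepsilon)$ is achieved by the approximate center nearest to the centroid. The proof bounds $F_S^2$ from below by a quadratic, which reduces the problem to a line. The extremal configuration of that proof is our hard instance.

For general norms, unseen points can do a second kind of damage: they can change how the norm ranks the visible distance vectors. Property (M) says that they do not. If it fails, some direction decreases the norm without the outliers and increases it with them, and we realize this direction by moving a center in the plane. If it holds, we prune the sample at many scales and choose a range of scales on which the optimum hardly changes.

### 1.2 Related Work

**Sublinear algorithms for one center.** Cohen et al. (2016) treat $z=1$, and Carmel, Krauthgamer and Petruschka (2026) study stable coresets from uniform samples for that case. Bertolotti et al. (2024) find the optimal dependence on the failure probability for $z=2$. Sublinear algorithms for the minimum enclosing ball allow additive error (Clarkson et al., 2012) or discard points (Ding, 2020).

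**Symmetric norms.** Approximation algorithms for clustering under symmetric norms are given by Chakrabarty and Swamy (2019) and Pulyassary and Swamy (2026). Braverman et al. (2019) construct coresets for ordered objectives. These methods read the whole input. Kalton (1993) introduced property (M) for weakly null sequences, and Definition 1 uses sequences of vanishing support instead. For $L_z$, the property follows from the lemma of Brezis and Lieb (1983).

**Tools.** Our trimming step follows least trimmed squares (Rousseeuw, 1984). Lemma 7 is a leave-one-out stability argument in the manner of Bousquet and Elisseeff (2002). The two-sided Taylor estimate behind Lemma 8 is of the kind used by Adil et al. (2019). Pruning by distance from a random input point comes from Cohen-Addad et al. (2021).

### 1.3 Organization

Sections 2 and 3 present the lower and upper bounds for power means, and Section 4 treats symmetric norms. The remaining proofs follow the references.

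### 1.4 Preliminaries

Fix $0<\varepsilon<1$, and write $\rho=1+\varepsilon$, $B=B(\varepsilon)$ and $\beta=\varepsilon B=2+3\varepsilon-2\sqrt{2\varepsilon+2\varepsilon^2}$. For $w>0$ let
$$\beta_w=1+\Big(1-\frac\varepsilon w\Big)\frac{1-w}{1+w}=\frac{2+2\varepsilon}{1+w}-\frac\varepsilon w. \tag{1}$$
Differentiating shows that $\max_w\beta_w=\beta$, attained at $w^*=B^{-1/2}<1$. We also have $\max(1,2-4\sqrt\varepsilon)\le\beta\le2$, and $\varepsilon^2B(\varepsilon)$ is increasing in $\varepsilon$.

We write $x^*$ for the nonincreasing rearrangement of $|x|$ on $(0,1]$. A symmetric norm is monotone in $|x|$ and satisfies $\int|x|\le N(x)\le\max|x|$. Hence $F_A$ is convex and 1-Lipschitz, and projecting a center onto the convex hull of $A$ does not increase its cost.

When analyzing an algorithm, we write $F=F_A$, let $o$ be an optimum, and scale so that $F(o)=1$. If the optimum is zero, all points coincide and our algorithms return that point.

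**Lemma 1.** *Suppose that two inputs of size $n$ differ in at most $\mu n$ positions and have no common $(1+\varepsilon)$-approximate center. Then success probability $2/3$ on all their reorderings requires at least $1/(3\mu)$ queries.*

**Lemma 2** (Maurey; see Pisier, 1981). *If a set lies in a Euclidean ball of radius $\Lambda$, every point of its convex hull is within $\Lambda/\sqrt m$ of an average of $m$ of its points, with repetitions allowed.*

**Lemma 3.** *Let $\hat{\mathbb P}$ be the empirical distribution of $s$ independent draws from $\mathbb P$, and let $0<\eta,\kappa,\delta\le1/2$. Suppose that a fixed rule assigns a real function $X$ to each $m$-tuple of values. If $\kappa s\ge C\eta^{-2}(m\log s+\log\frac1{\kappa\delta})$ for a large absolute constant $C$, then with probability $1-\delta$, every $X$ assigned to an $m$-tuple of draws satisfies*
$$|\hat{\mathbb P}(X>a)-\mathbb P(X>a)|\le\eta\,(\mathbb P(X>a)+\kappa)\quad\text{for all }a. \tag{2}$$

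## 2 Lower Bound

Our instance has a heavy cluster and a lighter cluster to its right, which forces the center to the right. A third cluster, too light to be sampled, may lie far to the left. We describe inputs by weights. Weights with rational ratios can be realized by repeating points.

**Lemma 4.** *Let $0<w<1$ and $R=(1+w)/(1-w)$. Let $I_w$ have weight $w$ at $0$ and weight $w^z$ at $1+1/w$.*

1. *Every $(1+\varepsilon)$-approximate center of $I_w$ is at least $1-\varepsilon/w-2/z$.*
2. *Let $x>-R$ and $11\varepsilon^{z-1}(1+x/R)^{-z}\le\nu\le w$. One can move weight $\nu$ from $0$ to a single location so that no center $t\ge x$ is $(1+\varepsilon)$-approximate.*

Taking $x$ as in the first item makes $1+x/R$ nearly equal to $\beta_w$. Optimizing over $w$ then gives Theorem 1. The same family shows that solving the sample exactly loses an exponential factor, since $B(\varepsilon)<2/\varepsilon-1$.

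**Proposition 1.** *Fix $0<\varepsilon<1$ and $1<b<2/\varepsilon-1$. As $z\to\infty$, there are inputs on the line for which the optimum of $\lceil b^z\rceil$ uniform samples is $(1+\varepsilon)$-approximate with probability $o(1)$.*

## 3 Sublinear Algorithm and Analysis

The following deterministic statement is the source of the matching upper bound.

**Lemma 5.** *Let $z\ge2$ and let $S$ be a finite list of points. Among the $(1+\varepsilon)$-approximate centers of $S$, let $c$ be the one nearest to the centroid of $S$. Then*
$$\|c-y\|\le\varepsilon B(\varepsilon)\,F_S(y)\quad\text{for every }y\in\mathbb R^d.$$

A few extreme sample points could inflate the slack that this rule spends on moving toward the centroid. We therefore trim first.

> **Algorithm 1.** Set $\varepsilon'=(1-1/z)\varepsilon$, $k=\lceil z^{20}\rceil$ and $s=\lceil z^3kB(\varepsilon')^z\rceil$.
> 1. Draw $s$ independent uniform samples.
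> 2. Delete $k$ of them so that the remaining list $S$ has the smallest possible optimal cost.
> 3. Return the $(1+\varepsilon')$-approximate center of $S$ nearest to the centroid of $S$.

**Lemma 6.** *There is an absolute constant $z_0\ge4$ such that, for $z\ge z_0$ and $z^{-2}\le\varepsilon<1$, Algorithm 1 returns a $(1+\varepsilon)$-approximate center with probability at least $2/3$.*

**High accuracy.** When $\varepsilon<z^{-2}$, moving toward the centroid can save only a constant factor, but we cannot afford to lose any power of $\varepsilon$. We begin with a bound in expectation.

**Lemma 7.** *For $z\ge2$, the optimum $c$ of $s$ uniform samples satisfies $\mathbb E F(c)^z\le(1+2s^{-1/(z-1)})^zF(o)^z$.*

**Probability amplification.** Markov's inequality would lose a constant factor in $\varepsilon$, and hence an exponential factor in $s$. Averaging independent runs avoids this loss.

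**Lemma 8.** *For $z\ge2$, take $\lceil864z^4\rceil$ independent samples, each of size $\lceil e(2/\varepsilon)^{z-1}\rceil$. The average of their optima is $(1+\varepsilon)$-approximate with probability at least $2/3$.*

*Proof of Theorem 2.* If $z<z_0$, then $(2/\beta)^{z-1}\le2^{z_0}$. If $z\ge z_0$ and $\varepsilon<z^{-2}$, then $(2/\beta)^{z-1}\le(1-2/z)^{-z}\le16$. In both cases Lemma 8 uses $O(z^4B^{z-1})$ samples.

Otherwise, use Lemma 6. We have $B(\varepsilon')^z\le(1-1/z)^{-2z}B^z\le16B^z$ and $B\le2z^2$. Thus $s=O(z^{25}B^{z-1})$. ∎

## 4 Symmetric Norms

In Theorem 3, condition 2 trivially implies condition 3. The next lemma shows that condition 3 implies condition 1.

**Lemma 9.** *Suppose that $u$, $v$ and $(h_k)$ violate property (M). Let $\mu_k$ be the measure of the support of $h_k$, and let $n_k$ be a common denominator of the breakpoints of $u$, $v$ and $h_k$. There is an $\varepsilon>0$ such that, for infinitely many $k$, a $(1+\varepsilon)$-approximation on $2n_k$ points in the plane needs at least $1/(3\mu_k)$ queries.*

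For the remaining implication, we first make property (M) uniform. Let $\varphi(\mu)$ be the supremum of $N(\mathbf 1_E)$ over sets $E$ of measure at most $\mu$.

**Lemma 10.** *Suppose that $N$ has property (M). Then $\varphi(\mu)\to0$ as $\mu\to0$. Moreover, for all $T,\varepsilon>0$ there is a $\mu>0$ such that*
$$N(u+h)\le N(v+h)+(N(u)-N(v))_++\varepsilon \tag{3}$$
*whenever $0\le u,v\le T$, $h\ge0$, $N(h)\le1$, and the support of $h$ has measure at most $\mu$.*

Let $\varepsilon\le1/4$, $K=\lceil1/\varepsilon\rceil$ and $J=K^2$. Choose rationals $1/2=\mu_0>\mu_1>\dots>\mu_J>0$ such that $\varphi(\mu_{j+1})\le\varepsilon$ and (3) holds with $T=20/\mu_j$ and $\mu=\mu_{j+1}$.

> **Algorithm 2.**
> 1. Draw a uniform point $q$, and then $s$ uniform samples, where every $\mu_js$ is an integer.
> 2. Sort the samples by decreasing distance from $q$, breaking ties by input index.
> 3. Let $\hat F_j(y)$ be the norm of the vector of distances from $y$ to the samples, with the first $\mu_js$ entries set to zero. Let $\lambda_j=\min\hat F_j$.
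> 4. Choose $L\in\{K,2K,\dots,K^2\}$ minimizing $\lambda_L-\lambda_{L-K}$.
> 5. Return a minimizer of $\hat F_L$ in the convex hull of the samples that $\hat F_L$ retains.

**Lemma 11.** *If $N$ has property (M), then for some $s$ depending only on $N$ and $\varepsilon$, Algorithm 2 returns a $(1+18\varepsilon)$-approximate center with probability at least $2/3$.*

This completes Theorem 3. We give three examples besides Corollary 1.

**Ordered power means.** Let $N(x)^z=\int\omega\,(x^*)^z$, where $1\le z<\infty$ and $\omega\ge0$ is nonincreasing with integral 1. This includes ordered medians and the average of any fixed top fraction of the distances.

Since $\varphi(\mu)\to0$, replacing $u+h_k$ by $h_k+\max u$ on the support of $h_k$ changes its norm by $o(1)$. The outliers then occupy the first ranks, and they shift the other ranks by $o(1)$. Hence $N(u+h_k)^z=N(u)^z+N(h_k)^z+o(1)$, and property (M) holds.

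**A sum of two easy norms.** Let $N=\frac12(\|\cdot\|_{L_1}+\|\cdot\|_{L_2})$. The functions $u=\mathbf 1$ and $v=\frac83\mathbf 1_{(0,1/4]}$ both have norm 1. With $h_k=\sqrt k\,\mathbf 1_{(0,1/k]}$, we get
$$N(u+h_k)\to\frac{1+\sqrt2}2,\qquad N(v+h_k)\to\frac76.$$
By Lemma 9, some fixed accuracy requires $\Omega(n)$ queries for infinitely many $n$. A single far point changes the rate at which one term should be traded against the other.

**An equivalent norm that is easy.** Let $N^2=\frac12(\|\cdot\|_{L_1}^2+\|\cdot\|_{L_2}^2)$. Outlier sequences tend to zero in $L_1$ by Cauchy–Schwarz. Hence $N(u+h_k)^2=N(u)^2+N(h_k)^2+o(1)$, and property (M) holds. This norm is within a factor $\sqrt2$ of the previous one.

## 5 Conclusion and Future Work

We have determined the query complexity of power means for $z\ge2$ and constant success probability, up to a polynomial in $z$. We have also characterized the symmetric norms for which constantly many queries suffice at every accuracy.

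The polynomial factor is not optimized. Step 2 of Algorithm 1 is an exhaustive search, and we do not know whether the optimal base can be attained in time polynomial in the sample size. It would also be useful to have a quantitative form of Theorem 3, and to know whether its hard instances can always be placed on a line.

## References

- D. Adil, R. Kyng, R. Peng, S. Sachdeva. Iterative refinement for $\ell_p$-norm regression. SODA 2019.
- B. Bertolotti, M. Russo, C. Schwiegelshohn, S. Shyam. Simple and optimal sublinear algorithms for mean estimation. arXiv:2406.05254, 2024.
- O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.
- V. Braverman, S. Jiang, R. Krauthgamer, X. Wu. Coresets for ordered weighted clustering. ICML 2019.
- H. Brezis, E. Lieb. A relation between pointwise convergence of functions and convergence of functionals. Proc. AMS, 1983.
- A. Carmel, R. Krauthgamer, N. Petruschka. Optimal stable coresets for geometric median via uniform sampling. arXiv:2606.30348, 2026.
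- D. Chakrabarty, C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. STOC 2019.
- K. Clarkson, E. Hazan, D. Woodruff. Sublinear optimization for machine learning. JACM, 2012.
- M. Cohen, Y. T. Lee, G. Miller, J. Pachocki, A. Sidford. Geometric median in nearly linear time. STOC 2016.
- V. Cohen-Addad, D. Saulpic, C. Schwiegelshohn. Improved coresets and sublinear algorithms for power means in Euclidean spaces. NeurIPS 2021.
- H. Ding. A sub-linear time framework for geometric optimization with outliers in high dimensions. ESA 2020.
- N. Kalton. M-ideals of compact operators. Illinois J. Math., 1993.
- Y. Li, P. Long, A. Srinivasan. Improved bounds on the sample complexity of learning. JCSS, 2001.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'analyse fonctionnelle, 1981.
- H. Pulyassary, C. Swamy. Adaptive sampling for minimum-norm $k$-clustering. arXiv:2607.12421, 2026.
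- P. Rousseeuw. Least median of squares regression. JASA, 1984.
- D. Woodruff, T. Yasuda. Coresets for multiple $\ell_p$ regression. ICML 2024.

## A Sampling Lemmas

*Proof of Lemma 1.* Apply the same uniformly random permutation to both inputs, and use the same random bits in both runs. On the first input, the distinct queried items form a uniform sample without replacement. So $s$ queries hit a differing item with probability at most $s\mu$, and otherwise the two runs coincide.

The output of the first run is therefore good for the first input with probability at least $2/3$, and good for the second with probability at least $2/3-s\mu$. These events are disjoint, so $s\mu\ge1/3$. ∎

*Proof of Lemma 3.* Li, Long and Srinivasan (2001) imply the following for a family of events of VC dimension 1. With probability $1-\delta'$, a sample of size $\Omega(\eta^{-2}\kappa^{-1}\log\frac1{\kappa\delta'})$ estimates the probability $\pi$ of every event in the family within $\frac\eta2\max(\pi,\kappa)$.

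Fix an $m$-tuple of indices and condition on those draws, which fixes $X$. In the empirical distribution, replace those draws by fresh ones. This changes each frequency by at most $m/s\le\eta\kappa/2$. Apply the cited result to the nested events $\{X>a\}$ with $\delta'=\delta/s^m$, and take a union bound over the tuples. ∎

## B Proofs for the Lower Bound

*Proof of Lemma 4.* The weighted sum of powers for $I_w$ is
$$f(t)=w|t|^z+|1+w-wt|^z.$$
Since $f(1)=1+w$, an approximate center satisfies
$$1+w-wt\le\rho(1+w)^{1/z}\le\rho+2w/z.$$
This is the first claim.

For the second, note that $1+w+wR=R$, so $f(-R)\le2R^z$. Put $D=x+R$ and $r=D/(\varepsilon(1+1/z))$, and move weight $\nu$ from 0 to $-R-r$. The center $-R$ now costs at most $2R^z+\nu r^z$, while every $t\ge x$ costs at least $\nu(r+D)^z$. By convexity,
$$(r+D)^z-\rho^zr^z=r^z\big((\rho+\varepsilon/z)^z-\rho^z\big)\ge r^z\varepsilon\rho^{z-1}\ge\frac{\rho^zD^z}{2e\,\varepsilon^{z-1}}.$$
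Since $\nu\ge11\varepsilon^{z-1}(R/D)^z$ and $11>4e$, we conclude that $\nu(r+D)^z>\rho^z(2R^z+\nu r^z)$. ∎

*Proof of Theorem 1.* First let $z\ge20$. Choose $w$ with $w^{z-1}$ rational and
$$\max(w^*,1/z)<w<\min(1,w^*+2/z).$$
The derivative of (1) is at least $-4$, so $\beta_w\ge\beta-8/z$. With $x=1-\varepsilon/w-2/z$, we get
$$1+x/R\ge\beta_w-2/z\ge\beta(1-10/z)>0.$$
Choose $\nu$ between 11 and 12 times $\varepsilon^{z-1}(1+x/R)^{-z}$, with $\nu/w$ rational. Then $w/\nu=\Omega(B^{z-1}/z)$.

If $\nu>w$, the theorem follows from $Q\ge1$. Otherwise Lemma 4 gives two inputs that have no common approximate center and differ in a fraction at most $\nu/w$ of their points. Apply Lemma 1.

For $2\le z<20$ it suffices to prove $\Omega(\varepsilon^{1-z})$, because $\beta\le2$. We use the instance of Cohen-Addad et al. Put weight 1 at 0, so that 0 is the only approximate center. The proof of the second part of Lemma 4, with $x=0$ and $R=1$, excludes this center once a fraction $\Theta(\varepsilon^{z-1})$ of the points has been moved. Lemma 1 applies again. ∎

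*Proof of Proposition 1.* At $\theta=w=1/b$ and $x=1$, the expression $\theta(1+x/R)$ equals $2/(b+1)>\varepsilon$. So we can fix $0<\theta<1/b<w<1$ and $0<x<1$ with $\theta(1+x/R)>\varepsilon$. For large $z$, the second part of Lemma 4 applies with $\nu=\theta^z$. Perturbing $w$ and $\theta$ by $o(1)$ makes the weight ratios rational.

We have $b\theta<1<bw$. With probability $1-o(1)$, the sample therefore misses the moved points, and its counts at $1+1/w$ and at 0 have ratio $(1+o(1))w^{z-1}$. Its optimum $t$ then satisfies $t/(1+1/w-t)=w+o(1)$. Thus $t=1+o(1)>x$, so $t$ is not approximate. ∎

## C Proofs for the Upper Bound

*Proof of Lemma 5.* Write $V=F_S$, and let $\mathbb E$ denote the average over $p\in S$. Place the centroid at 0, so that $\|y\|\le V(y)$ by Jensen's inequality. This proves the lemma if $c=0$.

Otherwise, scale so that $\min V=1$, and write $c=x\mathbf e$ with $x>0$ and $\|\mathbf e\|=1$. Since $c$ is the projection of 0 onto $\{V\le\rho\}$, we have $V(c)=\rho$, and $\nabla V(c)$ is a negative multiple of $\mathbf e$.

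*A quadratic minorant.* Put $\omega(p)=(\|p-c\|/\rho)^{z-2}$ and $g(y)=(\mathbb E\,\omega(p)\|p-y\|^2)^{1/2}$. Hölder's inequality gives $g\le V$ and $a:=\mathbb E\omega\in(0,1]$. Also $g(c)=V(c)$. Completing the square gives
$$g(y)^2=a\|y-b\|^2+v\qquad\text{with }v\ge0.$$
The gradients of $g$ and $V$ agree at $c$, so $b=P\mathbf e$ for some $P>x$.

*Reduction to a line.* Let $\sigma=x/P\in(0,1)$. Since $c=\sigma b$, for every $y$ we have
$$\|y-c\|^2=(1-\sigma)\|y\|^2+\frac\sigma a g(y)^2-\gamma\le\alpha V(y)^2-\gamma, \tag{4}$$
where $\gamma=\sigma v/a+\sigma(1-\sigma)P^2\ge0$ and $\alpha=1-\sigma+\sigma/a$.

If $a=1$, then $\alpha=1$ and we are done. Otherwise $g(-t\mathbf e)/t\to\sqrt a<1$ as $t\to\infty$, so some $R>0$ has $g(-R\mathbf e)=R$. The identity in (4) at $y=-R\mathbf e$ reads $(R+x)^2=\alpha R^2-\gamma$. There are two cases.

- If $V(y)\le R$, then (4) gives $\|y-c\|^2/V(y)^2\le\alpha-\gamma/R^2=(1+x/R)^2$.
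- If $V(y)\ge R$, then $\|y-c\|\le V(y)+x\le(1+x/R)V(y)$.

It remains to show that $1+x/R\le\beta$.

*The problem on the line.* The minimizer of $V$ has norm at most 1. Its projection $t_0\mathbf e$ onto the line through $\mathbf e$ therefore has $t_0\le1$ and $g(t_0\mathbf e)\le1$. The function $t\mapsto g(t\mathbf e)$ is convex, decreases on $(-\infty,P]$, and equals $\rho$ at $x$. Hence $x<t_0\le1$, and its slope to the left of $x$ is at most $-w$, where $w=\varepsilon/(1-x)$. Thus
$$R=g(-R\mathbf e)\ge\rho+w(x+R)=1+w+wR.$$
It follows that $1/R\le(1-w)/(1+w)$. Since $x=1-\varepsilon/w>0$, equation (1) gives $1+x/R\le\beta_w\le\beta$. ∎

*Proof of Lemma 6.* Let $z$ be large. Write $\rho'=1+\varepsilon'$, $B'=B(\varepsilon')\le4z^2$, $\eta=z^{-3}$ and $\kappa=k/s$, so that $\kappa B'^z\le\eta$. For a uniform input point $p$, let $Y=\|p-o\|^z$. Then $\mathbb EY=1$.

*Localization.* With probability at least $9/10$, the sample average of $Y$ is at most 10. Assume this event. Then $F_S(o)^z\le20$, and Lemma 5 shows that the output $c$ satisfies $\|c-o\|\le20^{1/z}\varepsilon'B'$.

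All samples lie within $(10s)^{1/z}\le8z^2$ of $o$. The point $c$ lies in the convex hull of $S$, since projecting onto the hull increases neither its cost nor its distance to the centroid. By Lemma 2, some average $c_0$ of $m=\lceil64z^{12}\rceil$ samples has $\|c-c_0\|\le z^{-4}$. As $\varepsilon'B'\ge1$, we get $\|c_0-o\|^z\le21(\varepsilon'B')^z$.

Let $X=\|p-c_0\|^z$. The triangle inequality and the bound $r+D\le\rho'\max(r,D/\varepsilon')$ give, pointwise,
$$X\le\rho'^z(Y+21B'^z). \tag{5}$$

*Trimmed means.* For a random variable $Z\ge0$, define
$$\operatorname{tr}(Z)=\int_\kappa^1Z^*=\int_0^\infty(\mathbb P(Z>a)-\kappa)_+\,da.$$
Its empirical version $\widehat{\operatorname{tr}}(Z)$ is $1/s$ times the sum of the $s-k$ smallest sample values.

Since $\eta^{-2}m\log s=O(z^{19}\log z)$ and $\kappa s\ge z^{20}$, Lemma 3 applies. With probability at least $4/5$, inequality (2) holds for $Y$ and for $\|p-y\|^z$, simultaneously for all averages $y$ of $m$ samples. Assume this event too, and let $Z\in\{X,Y\}$.

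If either $\mathbb P(Z>a)$ or $\hat{\mathbb P}(Z>a)$ exceeds $\kappa$, then $\mathbb P(Z>a)\ge\kappa/2$. So the true and empirical integrands always differ by at most $3\eta\,\mathbb P(Z>a)$, and
$$|\widehat{\operatorname{tr}}(Z)-\operatorname{tr}(Z)|\le3\eta\,\mathbb EZ. \tag{6}$$

*Combining the estimates.* Steps 2 and 3 give $\frac1s\sum_{p\in S}\|p-c\|^z\le\rho'^z\widehat{\operatorname{tr}}(Y)$. By Minkowski's inequality,
$$\widehat{\operatorname{tr}}(X)^{1/z}\le\rho'\,\widehat{\operatorname{tr}}(Y)^{1/z}+z^{-4}.$$
We have $\widehat{\operatorname{tr}}(Y)\le2$ by (6). Raising to the power $z$ and using (6) again yields
$$\operatorname{tr}(X)\le\rho'^z(\operatorname{tr}(Y)+O(\eta))+3\eta\,\mathbb EX.$$
For the trimmed part, (5) gives $\int_0^\kappa X^*\le\rho'^z(\int_0^\kappa Y^*+21\eta)$. Adding the two bounds, we get $(1-3\eta)\mathbb EX\le\rho'^z(1+O(\eta))$.

Hence $F(c)\le F(c_0)+z^{-4}\le\rho'+O(z^{-4})$. This is at most $\rho$ for large $z$, because $\rho-\rho'\ge z^{-3}$. The assumed events hold together with probability at least $7/10$. ∎

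*Proof of Lemma 7.* Let $H(a)=\|a\|^{z-2}a$. Expanding gives
$$2\langle H(a)-H(b),a-b\rangle=(\|a\|^{z-2}+\|b\|^{z-2})\|a-b\|^2+(\|a\|^{z-2}-\|b\|^{z-2})(\|a\|^2-\|b\|^2).$$
The last product is nonnegative, and $\max(\|a\|,\|b\|)\ge\|a-b\|/2$. Therefore
$$\langle H(a)-H(b),a-b\rangle\ge\max\big(\tfrac12\|a\|^{z-2}\|a-b\|^2,\ 2^{1-z}\|a-b\|^z\big). \tag{7}$$

Let $c$ be the optimum of $p_1,\dots,p_s$, and let $c'$ be the optimum after adding an independent sample $p_0$. Then $\sum_{i\ge1}H(c-p_i)=0$ and $\sum_{i\ge1}H(c'-p_i)=-H(c'-p_0)$. Subtract these equations, take the inner product with $c'-c$, and apply (7):
$$s\,2^{1-z}\|c'-c\|^z\le\|c'-p_0\|^{z-1}\|c'-c\|.$$
Thus $\|p_0-c\|\le(1+2s^{-1/(z-1)})\|p_0-c'\|$.

Finally, $\mathbb E\|p_0-c\|^z=\mathbb EF(c)^z$ by independence. By symmetry and the optimality of $c'$,
$$\mathbb E\|p_0-c'\|^z=\mathbb E\,\frac1{s+1}\sum_{i=0}^s\|p_i-c'\|^z\le F(o)^z.\qquad∎$$

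*Proof of Lemma 8.* Let $f=F^z$ and $\Delta=(1+\frac{\varepsilon}{1+1/z})^z-1$. Convexity gives $\rho^z\ge1+(1+1/z)\Delta$. Let $c$ be the optimum of one sample, and let $\bar c=\mathbb Ec$. By Jensen's inequality and Lemma 7,
$$1\le f(\bar c)\le\mathbb Ef(c)\le1+\Delta.$$

Consider the remainder $\mathcal D=\|a+y\|^z-\|a\|^z-z\langle H(a),y\rangle$. Integrating (7) along the segment from $a$ to $a+y$ gives
$$\mathcal D\ge\max\big(\tfrac z4\|a\|^{z-2}\|y\|^2,\ 2^{1-z}\|y\|^z\big).$$
Taylor's theorem and $\|a\|+\|y\|\le(1+1/z)\max(\|a\|,z\|y\|)$ give
$$\mathcal D\le\tfrac e2z^2\max(\|a\|,z\|y\|)^{z-2}\|y\|^2.$$
Put $\Psi(t)=t^z+t^2\cdot\frac1n\sum_{p\in A}\|p-\bar c\|^{z-2}$. Averaging the two bounds over $a=\bar c-p$ yields
$$\Psi(\|y\|/2)\le f(\bar c+y)-f(\bar c)-\langle\nabla f(\bar c),y\rangle\le\Psi(2z\|y\|). \tag{8}$$

Define $r$ by $\Psi(r)=\Delta$, and note that $\Psi(t)/t^2$ is nondecreasing. We use (8) three times.

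1. Taking $y=c-\bar c$ gives $\mathbb E\Psi(\|c-\bar c\|/2)\le\Delta$. Since $t^2\le r^2(1+\Psi(t)/\Delta)$, we get $\mathbb E\|c-\bar c\|^2\le8r^2$.
2. Taking $y$ of length $r/(2z)$ opposite to the gradient, and using $f\ge1$, gives $\|\nabla f(\bar c)\|\le4z\Delta/r$.
3. For $\|y\|\le r/(6z^2)$, it follows that $f(\bar c+y)\le1+\Delta+\frac{2\Delta}{3z}+\frac{\Delta}{9z^2}\le\rho^z$.

By Chebyshev's inequality, the average of $\lceil864z^4\rceil$ copies of $c$ is within $r/(6z^2)$ of $\bar c$ with probability at least $2/3$. ∎

## D Proofs for Symmetric Norms

*Proof of Lemma 9.* Pass to a subsequence on which $|N(u+h_k)-N(v+h_k)|$ is bounded away from zero. By adding a small constant to $u$ and $v$ and rescaling one of them, we may assume that both are strictly positive and still have equal norms. They are distinct, and hence span a two-dimensional space $W$.

The convex functions $x\mapsto N(x+h_k)$ on $W$ are uniformly Lipschitz and bounded at 0. Along a further subsequence they converge to a convex function $M$ with $M(u)\ne M(v)$.

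*A direction of disagreement.* We claim that, at some strictly positive $x\in W$, both $N|_W$ and $M$ are differentiable and have linearly independent derivatives.

Suppose not. Convex functions are differentiable almost everywhere, and the derivative of a norm is nonzero. So the derivative of $M$ is a multiple of that of $N$ at almost every positive $x$. Consider the curves
$$\gamma_r(t)=r\,\frac{(1-t)u+tv}{N((1-t)u+tv)},\qquad r>0,\quad0\le t\le1.$$
The map $(r,t)\mapsto\gamma_r(t)$ is locally bi-Lipschitz, and $N$ is constant on each curve. By Fubini's theorem, for almost every $r$ the Lipschitz function $M\circ\gamma_r$ has derivative zero almost everywhere, and is therefore constant. By continuity this holds for $r=N(u)$, which contradicts $M(u)\ne M(v)$.

Fix $x$ as in the claim. Choose $\theta\in W$ with $|\theta|\le1$ such that, in direction $\theta$, the derivative of $N$ is negative and that of $M$ is positive.

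*Two planar inputs.* View these functions as vectors with $n_k$ entries. For $y\ge x$, let $A(y)$ consist of the $2n_k$ points
$$y_i\big(-\theta_i,\pm\sqrt{1-\theta_i^2}\big).$$
Their distances to $(t,0)$ are $\sqrt{y_i^2+2ty_i\theta_i+t^2}=y_i+t\theta_i+O(t^2)$ for small $t$, with a constant depending only on $\min x$.

Let $f(t)$ and $f_k(t)$ be the costs of $(t,0)$ on $A(x)$ and $A(x+h_k)$. Uniformly in $k$,
$$f(t)=N(x+t\theta)+O(t^2),\qquad f_k(t)=N(x+t\theta+h_k)+O(t^2).$$
So there are fixed $t,\tau>0$ with $f(t)\le f(0)-\tau$ and $f_k(-t)\le f_k(0)-\tau$ for all large $k$.

Both inputs are symmetric about the first axis. By convexity, projecting a center onto that axis does not increase its cost. Convexity also shows that a center with first coordinate at most 0 costs at least $f(0)$ on $A(x)$. Likewise, a center with first coordinate at least 0 costs at least $f_k(0)$ on $A(x+h_k)$.

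Since $f(0)$ and $f_k(0)$ are bounded, some fixed $\varepsilon>0$ leaves the two inputs with no common approximate center. They differ in a fraction $\mu_k$ of their points, so Lemma 1 applies. ∎

The next two proofs use an averaging fact. For $x\ge0$ and disjoint sets $E_1,\dots,E_K$, the average of the functions $x\mathbf 1_{E_j^c}$ is at least $(1-1/K)x$. Hence
$$N(x\mathbf 1_{E_j^c})\ge(1-1/K)N(x)\quad\text{for some }j. \tag{9}$$

*Proof of Lemma 10.* Suppose that $\varphi(\mu)\ge\phi>0$ for all $\mu>0$, and let $H=2/\phi$. For even $k\ge4$, take $u=\mathbf 1_{(0,1/2]}$, $v=\mathbf 1_{(1/2,1]}$ and $h_k=H\mathbf 1_{(0,1/k]}$.

The function $\psi(t)=N(t\mathbf 1_{(0,1/k]}+\mathbf 1_{(1/k,1/2]})$ is convex, with $\psi(0)\le1$ and $\psi(H)\ge2$. Therefore
$$N(u+h_k)=\psi(H+1)\ge\psi(H)+1/H.$$
Splitting $(1/2,1]$ into $k/2$ equal intervals, (9) gives $\psi(H)\ge(1-2/k)N(v+h_k)$. These two inequalities contradict property (M). So $\varphi(\mu)\to0$.

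Next consider (3) for one fixed pair $u,v$. If the norms are equal, a suitable $\mu$ exists by property (M). Otherwise, scale down the function of larger norm until they are equal. Scaling down $u$ changes $N(u+h)$ by at most $N(u)-N(v)$, and scaling down $v$ does not increase $N(v+h)$. So a suitable $\mu$ exists for every fixed pair.

Finally, (3) is unchanged when the steps of $u$, $v$ and $h$ are permuted together. Round the values of $u$ and $v$ to a fine grid in $[0,T]$, and sort the steps by the rounded pair. The number of breakpoints is now bounded, so moving them to a sufficiently fine rational grid changes the functions only on a set of small measure.

Since $\varphi(\mu)\to0$, there is thus a finite list of pairs such that every pair, after a permutation, is within $\varepsilon/8$ in each component of a listed pair. Choose $\mu$ so that (3) holds with error $\varepsilon/2$ for all listed pairs. The triangle inequality gives (3) for every pair. ∎

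*Proof of Lemma 11.* Since $\mathbb E\|q-o\|\le F(o)=1$, we have $\|q-o\|\le10$ with probability at least $9/10$. Fix such a $q$.

Sort the input as in step 2 and view it as a step function $p(t)$ on $(0,1]$. The function $\|p(t)-q\|$ is nonincreasing with integral at most 11, so $\|p(t)-q\|\le11/t$. Put $F_j(y)=N(\|p-y\|\mathbf 1_{(\mu_j,1]})$. Let $\mathcal C$ be the convex hull of the samples retained by $\hat F_J$.

*Concentration.* We claim that, for large $s$ and with probability at least $9/10$,
$$|\hat F_j(y)-F_j(y)|\le\varepsilon\quad\text{for all }j\le J\text{ and }y\in\mathcal C\cup\{o\}. \tag{10}$$

Write the samples as $p(t_1),\dots,p(t_s)$ with independent uniform $t_i$, so that step 2 sorts them by $t_i$. Fix a small $\eta>0$. With probability tending to 1 as $s$ grows, the number of $t_i\le\mu_j$ is within $\eta s$ of $\mu_js$ for every $j$, and fewer than $\mu_Js$ of the $t_i$ are at most $\mu_J/2$.

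Then $\mathcal C$ and $o$ lie within $\Lambda=22/\mu_J$ of $q$, and the functions inside the norms in (10) take values in $[0,2\Lambda]$. Both $F_j$ and $\hat F_j$ are 1-Lipschitz. By Lemma 2, it suffices to obtain error $\varepsilon/2$ at $o$ and at all averages of $m=\lceil16\Lambda^2/\varepsilon^2\rceil$ retained samples.

For these centers, apply Lemma 3 with $\kappa=1/2$ to $X(t)=\|p(t)-y\|\mathbf 1_{t>\mu_j}$, and take a union bound over $j$. It shows that the distribution functions behind $F_j(y)$ and $\hat F_j(y)$ differ by at most $3\eta$ everywhere. The nonincreasing rearrangements thus have $L_1$ distance at most $6\Lambda\eta$. By Markov's inequality, their norms differ by at most
$$\varepsilon/4+2\Lambda\,\varphi(24\Lambda\eta/\varepsilon).$$
This is at most $\varepsilon/2$ for small $\eta$. All choices depend only on $N$ and $\varepsilon$, which proves the claim.

*A stable range of scales.* Assume (10). The values $\lambda_j$ are nondecreasing, and $\lambda_J\le\hat F_J(o)\le2$. Hence $\lambda_L-\lambda_{L-K}\le2\varepsilon$. For $L-K\le j\le L$, the output $c$ satisfies
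$$F_j(c)\le\hat F_j(c)+\varepsilon\le\lambda_L+\varepsilon\le\lambda_j+3\varepsilon\le F_j(o)+4\varepsilon. \tag{11}$$
In particular, $\frac12\|c-o\|\le F_L(c)+F_L(o)\le3$. Put $u=\|p-c\|$ and $v=\|p-o\|$. Then $|u-v|\le6$, $N(v)=1$ and $N(u)\le7$.

*Restoring the pruned points.* By (9), there is a $j$ with $L-K\le j<L$ such that setting $u$ to zero on $(\mu_{j+1},\mu_j]$ lowers its norm by at most $7\varepsilon$. Define
$$u_j=u\mathbf 1_{(\mu_j,1]},\qquad v_j=v\mathbf 1_{(\mu_j,1]},\qquad h=v\mathbf 1_{(0,\mu_{j+1}]}.$$
We have $u_j,v_j\le11/\mu_j+16\le20/\mu_j$ and $N(h)\le1$, so (3) applies. Together with (11) and $v_j+h\le v$, it gives
$$N(u)\le N(u_j+h)+6\varphi(\mu_{j+1})+7\varepsilon\le N(v_j+h)+18\varepsilon\le1+18\varepsilon.\qquad∎$$

## E Orlicz Norms

*Proof of Corollary 1.* Write $I(x)=\int G(x)$. Since $G$ is finite, $\varphi(\mu)\to0$. For fixed $u$, replacing $u+h_k$ by the function $u\oplus h_k$, which equals $h_k$ on the support of $h_k$ and $u$ elsewhere, therefore changes its norm by $o(1)$.

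*The positive cases.* Powers are covered by the first example of Section 4. Let $G$ be rapid, and pass to any subsequence with $N(h_k)\to H$. Fix $\lambda>\lambda'>\max(N(u),H)$.

For every $\delta>0$ there is a $C_\delta$ with $G(t/\lambda)\le\delta G(t/\lambda')+C_\delta$ for all $t$. Integrate this over the support of $h_k$ and use $I(h_k/\lambda')\le1$, which holds for large $k$. This gives $I(h_k/\lambda)\to0$. Since $I(u/\lambda)<1$, eventually $N(u\oplus h_k)\le\lambda$. With monotonicity, we get $N(u+h_k)\to\max(N(u),H)$, which implies property (M).

*The negative case.* Let $G$ be neither a power nor rapid. We first find $u,v\ge0$ with
$$N(u)=N(v),\qquad I(v)<I(u)<1. \tag{12}$$

Take $0<a<1\le t$ with $G(t)$ rational. The functions $a\mathbf 1$ and $at\,\mathbf 1_{(0,1/G(t)]}$ both have norm $a$. Their $I$-values are $G(a)$ and $G(at)/G(t)$, both at most $a$.

If (12) had no solution, continuity would give $G(at)=G(a)G(t)$ for all $a\le1\le t$. Taking $a=1/t$ gives $G(1/t)=1/G(t)$. Applying the identity to $1/t$ and $tt'$ then gives $G(tt')=G(t)G(t')$ for $t,t'\ge1$. So $G$ would be a power, a contradiction.

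Since $G$ is not rapid, there are $a>1$ and $H_k\to\infty$ with $G(aH_k)/G(H_k)$ bounded. By convexity, some constant $C$ satisfies
$$G((1+\delta)H_k)\le(1+C\delta)G(H_k)\qquad\text{for }0\le\delta\le a-1.$$
Let $\tau=1-I(u)$. Choose common denominators $n_k$ of the breakpoints of $u$ and $v$ with $G(H_k)/n_k\to\tau$. Then $h_k=H_k\mathbf 1_{(0,1/n_k]}$ is an outlier sequence.

We have $I(u\oplus h_k)\to1$. Since $I(x)\le N(x)$ whenever $N(x)\le1$, it follows that $\liminf N(u+h_k)\ge1$. On the other hand, for small fixed $\delta>0$,
$$\limsup I\big((1+\delta)(v\oplus h_k)\big)\le I((1+\delta)v)+(1+C\delta)\tau<1.$$
Thus $\limsup N(v+h_k)\le1/(1+\delta)$, and property (M) fails with $\mu_k=1/n_k$. Lemma 9 gives the bound $n/6$ for infinitely many $n=2n_k$. ∎
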